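\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,mathtools}
\usepackage[square,numbers,compress]{natbib}
\newcommand{\E}{{\mathbb E}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\calc}{{\mathcal C}}
\newcommand{\call}{{\mathcal L}}
\newcommand{\calo}{{\mathcal O}}
\newcommand{\calw}{{\mathcal W}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bs}{{\mathbf s}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\GO}{\Gamma_\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
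\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Exact Lyapunov Spectra for Block-Triangular Gaussian Cocycles with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We fill the zero blocks of a block-triangular Gaussian matrix with independent Gaussian entries whose variance is $q\in(0,1)$ times that of the other entries, and we multiply independent copies of the result. With two or more blocks, this ensemble has neither an invariant flag nor rotational symmetry. We show that it is nevertheless exactly solvable. For real or complex entries and arbitrary block sizes, we find the stationary measure on every Grassmannian and express every Lyapunov exponent through explicit contour integrals. The formula connects the Furstenberg--Kifer reduction at $q=0$ with Newman's formula at $q=1$, and shows that the spectrum does not depend on the order of the blocks. For complex entries and $1\times1$ blocks it reduces to an elementary series. In that case we show that, in large dimension $d$, the bulk of the spectrum passes from the triangle law to the degenerate triangular spectrum when $\log(1/q)$ is of order $d$, and we compute the crossover profile.
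\end{abstract}

\section{Introduction}

Most explicit formulas for Lyapunov exponents in arbitrary dimension come from one of two mechanisms. The first is isotropy. If the law of a factor is invariant under rotations on one side, then the dynamics of directions is trivial and a single factor determines the spectrum \cite{ahn,cohen,forrester,fz,kargin,newman}. The second is reducibility. If the factors are block triangular, then the spectrum is that of the diagonal blocks \cite{fifa,hennion,pincus}. Rastegar \cite{rastegar} develops the second mechanism into bounds for sparse cocycles whose zero pattern admits no feedback, and names patterns with directed cycles as a direction for further work.

The two mechanisms appear to be far apart. Placing weak entries in the zero blocks destroys the invariant flag, and it does not create isotropy. We ask whether the spectrum can still be computed once this feedback is switched on. For Gaussian matrices the answer is yes, at every feedback strength between the two classical cases.

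Let $\ff=\rr$ or $\cc$, and put $\tau=\frac12$ or $\tau=1$, respectively. A \emph{standard Gaussian} has density $\pi^{-\tau}e^{-|x|^2}$ on $\ff$. (In the real case, passing to unit variance adds $\frac12\log 2$ to every exponent.) Fix block sizes $\bs=(s_1,\dots,s_m)\in\nn^m$ with sum $d$. Let $G(i,j)$ be $s_i\times s_j$ matrices, all of whose entries are independent standard Gaussians, and set
\begin{equation}\label{model}
A:=\begin{bmatrix}
G(1,1)&G(1,2)&\dots&G(1,m)\\
\sqrt q\,G(2,1)&G(2,2)&\dots&G(2,m)\\
\vdots&\ddots&\ddots&\vdots\\
\sqrt q\,G(m,1)&\dots&\sqrt q\,G(m,m-1)&G(m,m)
\end{bmatrix}.
\end{equation}
In law, $A$ is $\sqrt{1-q}$ times a block-triangular Gaussian matrix plus $\sqrt q$ times an independent Ginibre matrix. Let $(A_n)_{n\in\nn}$ be independent copies of $A$, and let $X_n:=A_n\cdots A_1$. Since $\det A$ is a nonzero polynomial in Gaussian variables, $\log^+\|A^{\pm1}\|$ is integrable. Oseledets' theorem \cite{arnold} therefore gives finite exponents $\gamma_1\ge\dots\ge\gamma_d$, which we list with multiplicity. We write
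\[
\Lambda_k:=\gamma_1+\dots+\gamma_k,\qquad L:=\log(1/q),\qquad \psi:=\Gamma'/\Gamma,\qquad [d]:=\{1,\dots,d\}.
\]
The two endpoints of the family are known.

\begin{proposition}[\cite{newman,forrester}; \cite{fifa,hennion}]\label{known}
If $q=1$, then $\gamma_k=\frac12\psi(\tau(d-k+1))$. If $q=0$, then the exponents form the multiset $\{\frac12\psi(\tau j): i\in[m],\ j\in[s_i]\}$.
\end{proposition}

From now on $0<q<1$. The $m\times m$ matrix of block variances is then nonsingular. In particular, for $m\ge2$ no change of basis brings $A$ to the form $PGP'$ with $G$ Ginibre and $P,P'$ deterministic. That is the Gaussian class for which Forrester \cite{forrester} found all exponents in the complex case, and Kargin \cite{kargin} the top exponent in the real case. Non-isotropic solvable ensembles are best known in dimension two \cite{ctt,letac,mtw}. In higher dimension, Grabsch \cite{grabsch} recently obtained the full spectrum of a different model, the multichannel Schr\"odinger equation with a unitarily invariant white-noise potential.

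The paper has three main results. In Section~\ref{sec:stat} we show that the stationary measure of \eqref{model} on each Grassmannian is a product of powers of $m$ determinants (Theorem~\ref{th-stat}). In Section~\ref{sec:spec} we express $\Lambda_k$ as a ratio of two $k$-fold contour integrals (Theorem~\ref{th-spec}). Both theorems hold for real and complex entries, all block sizes and all $k\in[d]$. Section~\ref{sec:large} is restricted to complex entries and $1\times1$ blocks. There each $\gamma_k$ becomes the expectation of an elementary function of two gamma variables (Theorem~\ref{th-series}). It follows that, in the bulk of the spectrum, any feedback with $L=o(d)$ already produces Newman's triangle law as $d\to\infty$, while the triangular spectrum is recovered when $L/d\to\infty$.

The proofs rest on a link with directed polymers. As in \cite{cohen}, a Gaussian matrix sees a vector only through sums of squares of its coordinates. For the profile \eqref{model}, these sums follow the recursion of the strict-weak polymer \cite{css,oo}, with a twisted periodic boundary condition. For $k=1$, Theorem~\ref{th-stat} is thus a periodic form of the beta--gamma stationarity of that polymer; bridges as stationary measures of periodic polymers appear, for instance, in \cite{cgs}. For $k\ge2$ we obtain a matrix-valued polymer of the kind introduced in \cite{abo}. Krajenbrink and Le Doussal \cite{kl} found an invariant measure for one four-site cell of the matrix strict-weak polymer and left larger domains open. The use of matrix inversion as a time reversal also appears in their work. Barraquand and Ouyang \cite{bo} constructed stationary measures for the related inverse-Wishart polymer on a quadrant and on a strip. Here we need the periodic model, with Wishart weights that are singular whenever a block is smaller than $k$, and we need its growth rate as well as its invariant measure.

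\section{Stationary measures}\label{sec:stat}

Fix $k\in[d]$. A \emph{frame} is a $d\times k$ matrix $F$ of rank $k$ over $\ff$. We write $F_i$ for its $i$th block of $s_i$ rows. For a tuple $\bW=(W_1,\dots,W_m)$ of Hermitian $k\times k$ matrices, put
\begin{equation}\label{Zdef}
Z_i(\bW):=q\sum_{j\le i}W_j+\sum_{j>i}W_j,\qquad 0\le i\le m.
\end{equation}
A function of $\bW$ is regarded as a function of a frame by taking $W_j=F_j^*F_j$. Then $F^*F=Z_0\ge Z_1\ge\dots\ge Z_m=qZ_0>0$. Let $\Gr(k,d)$ be the Grassmannian of $k$-dimensional subspaces of $\ff^d$.

\begin{theorem}\label{th-stat}
Let $0<q<1$ and $k\in[d]$. The action of \eqref{model} on $\Gr(k,d)$ has a unique stationary probability measure $\nu_k$. Its density with respect to the uniform measure is proportional to
\[
\prod_{i=1}^m\det Z_i(Q)^{-\tau s_i},
\]
where $Q$ is any orthonormal frame of the subspace. Moreover,
\begin{equation}\label{furst}
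2\Lambda_k=\int\E\log\det(Q^*A^*AQ)\,d\nu_k .
\end{equation}
\end{theorem}

It will be important to treat the numbers $\tau s_i$ as continuous parameters. We first set up the necessary tools.

\subsection{Bridges of positive definite matrices}

We recall some facts from \cite[Chapter~VII]{fk}. Let $\Omega$ be the cone of positive definite $k\times k$ matrices over $\ff$, and let $\varrho:=1+\tau(k-1)$. The measure $d^*X:=\det X^{-\varrho}dX$ is invariant under inversion and under the congruences $X\mapsto g^*Xg$, $g\in GL_k(\ff)$.

For $\bu\in\cc^k$, let $\Delta_\bu(X)$ be the product over $j\in[k]$ of the $j$th leading principal minor of $X$ raised to the power $u_j-u_{j+1}$, where $u_{k+1}:=0$. We identify a scalar $b$ with $(b,\dots,b)$, so that $\Delta_b=\det^b$. If $\re u_j>\tau(j-1)$ for all $j$, then
\[
\GO(\bu):=\int_\Omega e^{-\tr X}\Delta_\bu(X)\,d^*X=\mathrm{const}\cdot\prod_{j=1}^k\Gamma\big(u_j-\tau(j-1)\big).
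\]
For $b>\varrho-1$, the Riesz measure on $\Omega$ is
\[
R_b(dW):=\GO(b)^{-1}\det W^{b-\varrho}\,dW,\qquad\text{and}\qquad \int e^{-\tr SW}R_b(dW)=\det S^{-b}\quad(S\in\Omega).
\]
It extends to an entire family of distributions supported in $\overline\Omega$, with the same Laplace transform. For $b=\tau s$ with $s\in\nn$, comparison of Laplace transforms shows that $R_b$ is the image of the measure $\pi^{-bk}dF$ on $\ff^{s\times k}$ under $F\mapsto F^*F$. Finally, Gindikin's beta integral states that, for $b>\varrho-1$ and $\bu$ as above,
\begin{equation}\label{beta}
\int_{0<X<Z}\Delta_{\bu-\varrho}(X)\,\frac{\det(Z-X)^{b-\varrho}}{\GO(b)}\,dX=\frac{\GO(\bu)}{\GO(\bu+b)}\,\Delta_{\bu+b-\varrho}(Z).
\end{equation}

For $\ba\in\cc^m$ write $a:=a_1+\dots+a_m$ and $R_\ba:=R_{a_1}\otimes\dots\otimes R_{a_m}$. Let $\calo:=\{\ba\in\cc^m:\re a>\varrho-1\}$. Call $\ba$ \emph{regular} if every $a_i$ is real and exceeds $\varrho-1$. Call it \emph{admissible} if it is regular or equals $\tau\bs$. Since $k\le d$, every admissible vector lies in $\calo$.

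Let $\Sigma$ be the set of $\bT\in\overline\Omega^{\,m}$ with $\sum_iT_i=I$. For admissible $\ba$ we have the polar decomposition
\begin{equation}\label{polar}
\int f\,dR_\ba=\int_\Omega\int_\Sigma f\big(W^{1/2}T_1W^{1/2},\dots,W^{1/2}T_mW^{1/2}\big)\,D_\ba(d\bT)\,R_a(dW),
\end{equation}
where the probability measure $D_\ba$ is the matrix Dirichlet law \cite{olkin}. For regular $\ba$ it has density $\GO(a)\prod_i\det T_i^{a_i-\varrho}/\GO(a_i)$. For $\ba=\tau\bs$ it is the law of $(Q_i^*Q_i)_{i\in[m]}$ for a uniform orthonormal frame $Q$, and \eqref{polar} comes from writing $F=QW^{1/2}$.

Fix once and for all a function $\chi\in C_c^\infty(\Omega)$ with $\chi\ge0$ and $\int\chi\,d^*X=1$.

\begin{lemma}\label{lem:hol}
There is a holomorphic family $(D_\ba)_{\ba\in\calo}$ of distributions on the affine space $\{\sum_iT_i=I\}$, supported in the compact set $\Sigma$, that agrees with the Dirichlet law at every admissible $\ba$.
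\end{lemma}
\begin{proof}
For $f$ smooth near $\Sigma$, write $W=\sum_iW_i$ and define $D_\ba(f)$ to be $\GO(a)$ times the value of $R_\ba$ on
\[
\chi(W)\,\det W^{-a}\,f\big((W^{-1/2}W_iW^{-1/2})_{i\in[m]}\big).
\]
This function is smooth near $\overline\Omega^{\,m}$, depends holomorphically on $\ba$, and has support meeting $\overline\Omega^{\,m}$ in a fixed compact set. Hence $D_\ba(f)$ is defined and holomorphic on $\calo$. For admissible $\ba$ it has the required value by \eqref{polar}.
\end{proof}

Let $Z,Z'\in\Omega$ be such that $Z'-Z=\pm B$ with $B\in\Omega$. The \emph{bridge} from $Z$ to $Z'$ is the chain
\[
Z_i=Z\pm B^{1/2}(T_1+\dots+T_i)B^{1/2},\qquad 0\le i\le m.
\]
We write $[f]_{Z,Z'}$ for the value of $D_\ba$ on $f(Z_0,\dots,Z_m)$. Inversion turns one bridge into another, up to an explicit weight.

\begin{lemma}\label{lem:inv}
For $\ba\in\calo$ and $f$ smooth on $\Omega^{m+1}$,
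\[
[f]_{Z^{-1},Z'^{-1}}=(\det Z\det Z')^a\Big[f(Z_0^{-1},\dots,Z_m^{-1})\prod_{i=1}^m(\det Z_{i-1}\det Z_i)^{-a_i}\Big]_{Z,Z'}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hol} both sides are holomorphic on the convex set $\calo$, so we may assume that $\ba$ is regular. The bridge then has density
\begin{equation}\label{bridge}
\GO(a)\,|\det(Z'-Z)|^{\varrho-a}\prod_{i=1}^m\frac{|\det(Z_i-Z_{i-1})|^{a_i-\varrho}}{\GO(a_i)}
\end{equation}
with respect to $dZ_1\cdots dZ_{m-1}$ on monotone chains. Write the same density for the bridge $(Y_i)$ from $Z^{-1}$ to $Z'^{-1}$, and substitute $Y_i=Z_i^{-1}$. We have $dY_i=\det Z_i^{-2\varrho}dZ_i$ and
\[
|\det(Y_i-Y_j)|=\frac{|\det(Z_i-Z_j)|}{\det Z_i\det Z_j}.
\]
The result is \eqref{bridge} multiplied by
\[
(\det Z\det Z')^{a-\varrho}\prod_{i=1}^m(\det Z_{i-1}\det Z_i)^{\varrho-a_i}\prod_{i=1}^{m-1}\det Z_i^{-2\varrho}.
\]
All the powers involving $\varrho$ cancel.
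\end{proof}

\subsection{Proof of Theorem~\ref{th-stat}}

Let $\calw$ be the set of $\bW\in\overline\Omega^{\,m}$ with $\sum_iW_i\in\Omega$. Define
\begin{align*}
h(\bW)&:=\prod_{i=1}^m\det Z_i(\bW)^{-a_i},\\
p(\bW,\bW')&:=\prod_{i=1}^m\det Z_{i-1}(\bW)^{-a_i}\exp\big(-\tr W_i'Z_{i-1}(\bW)^{-1}\big).
\end{align*}
For admissible $\ba$, the kernel $p(\bW,\bW')R_\ba(d\bW')$ defines a Markov chain on $\calw$ that commutes with simultaneous congruences. The measure $hR_\ba$ is invariant under these congruences.

\begin{proposition}\label{prop:inv}
Let $\ba$ be admissible.
\begin{itemize}
\item[(a)] For every $\bW'\in\calw$, we have $\int h(\bW)p(\bW,\bW')\,R_\ba(d\bW)=h(\bW')$.
\item[(b)] Let $\bT$ have law $hD_\ba/D_\ba(h)$, and let $\bW'$ be obtained from $\bT$ by one step of the chain. Then $\E\phi(\bW')=\E\phi(\bT)$ for every Borel function $\phi\ge0$ that is invariant under simultaneous congruences.
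\end{itemize}
\end{proposition}
\begin{proof}
(a) In the decomposition \eqref{polar}, given $\sum_iW_i=Z$, the chain $(Z_i(\bW))_i$ is the bridge from $Z$ to $qZ$. Put $f(Y_0,\dots,Y_m):=\exp(-\sum_i\tr W_i'Y_{i-1})$. By Lemma~\ref{lem:inv}, the integral equals
\[
\int_\Omega q^{-ak}\det Z^{-2a}\,[f]_{Z^{-1},(qZ)^{-1}}\,R_a(dZ)=\int_\Omega[f]_{qV,V}\,R_a(dV).
\]
Here we substituted $V=(qZ)^{-1}$ and used the invariance of $d^*Z$.

Now read \eqref{polar} backwards. The last expression is the integral of $f$ against $R_\ba(dV_1,\dots,dV_m)$, with $Y_i=\sum_{j\le i}V_j+q\sum_{j>i}V_j$. Interchanging the sums gives
\[
\sum_{i=1}^m\tr W_i'Y_{i-1}=\sum_{j=1}^m\tr V_j\Big(q\sum_{i\le j}W_i'+\sum_{i>j}W_i'\Big)=\sum_{j=1}^m\tr V_jZ_j(\bW').
\]
The integral is therefore a product of Laplace transforms, and it equals $h(\bW')$.

(b) Let $\mu:=h(\bW)p(\bW,\bW')R_\ba(d\bW)R_\ba(d\bW')$. This measure is invariant when one congruence is applied to both $\bW$ and $\bW'$. By (a), both of its marginals equal $hR_\ba$. Normalize the Haar measure of the unimodular group $GL_k(\ff)$ so that $\int\chi(g^*Zg)\,dg=1$ for all $Z\in\Omega$. Writing $Z_0'$ for $Z_0(\bW')$, we obtain
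\begin{align*}
\int\chi(Z_0)\phi(\bW')\,d\mu
&=\iint\chi(Z_0)\,\chi(g^*Z_0'g)\,\phi(\bW')\,d\mu\,dg\\
&=\iint\chi\big((g^{-1})^*Z_0g^{-1}\big)\,\chi(Z_0')\,\phi(\bW')\,d\mu\,dg
=\int\chi(Z_0')\phi(\bW')\,d\mu.
\end{align*}
By \eqref{polar}, the first and last expressions are $D_\ba(h)/\GO(a)$ times $\E\phi(\bW')$ and $\E\phi(\bT)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-stat}]
Take $\ba=\tau\bs$. For a fixed frame $F$, the rows of $AF$ are independent, and a row in block $i$ has the law of a standard Gaussian row vector multiplied by $Z_{i-1}(F)^{1/2}$. Thus $F'=AF$ has density $p(F,F')$ with respect to $\pi^{-ak}dF'$. By Proposition~\ref{prop:inv}(a), the measure $h(F)\,dF$ is invariant for the chain $F\mapsto AF$. The proof of part (b) now applies unchanged, with $F\mapsto Fg$ in place of congruence and with $\phi$ a function of the span of $F$. It shows that $\nu_k$ is stationary.

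The density of $A$ is bounded below by a positive multiple of the density of $\sqrt q$ times a Ginibre matrix. Hence the transition kernel on $\Gr(k,d)$ dominates a positive multiple of the uniform measure, and the stationary measure is unique.

Finally, let the span of $Q$ have law $\nu_k$, independently of $(A_n)$. By Birkhoff's theorem, $\frac1n\log\det(Q^*X_n^*X_nQ)$ converges almost surely to a limit whose mean is the right side of \eqref{furst}. By Oseledets' theorem, the limit is $2\Lambda_k$ unless the exterior product of the columns of $Q$ lies in a certain proper subspace of $\bigwedge^k\ff^d$, which depends only on $(A_n)$. This event is null because $\nu_k$ is absolutely continuous.
\end{proof}

\section{The Lyapunov spectrum}\label{sec:spec}

We now evaluate the integral \eqref{furst}. Put
\[
w(z):=\prod_{i=1}^m\frac{\Gamma(z-\tau s_i)}{\Gamma(z)},\qquad
\omega(z):=\begin{cases}z\tan\pi z,&\ff=\rr,\\ z^2,&\ff=\cc.\end{cases}
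\]
Let $\calc_c$ be the wedge $y\mapsto c-|y|+\ii y$, $y\in\rr$. For $c>\tau\max_is_i$, define
\begin{equation}\label{Jdef}
J_k[f]:=\int_{\calc_c^k}f(z_1,\dots,z_k)\prod_{j<l}\omega(z_j-z_l)\prod_{j=1}^kq^{-z_j}w(z_j)\,dz_j .
\end{equation}
The difference of two points of $\calc_c$ lies in the double sector $|\re z|\le|\im z|$, where $\tan\pi z$ is bounded. The factor $q^{-z}$ decays exponentially along $\calc_c$. So \eqref{Jdef} converges absolutely whenever $f$ has polynomial growth. For the functions $f$ used below it does not depend on $c$, since translating all the contours together crosses no pole.

\begin{theorem}\label{th-spec}
Let $0<q<1$. For $\ff=\rr$ or $\cc$, all block sizes and all $k\in[d]$, we have $J_k[1]\neq0$ and
\begin{equation}\label{main}
\gamma_1+\dots+\gamma_k=\frac k2\log(1-q)+\frac{J_k[\psi(z_1)+\dots+\psi(z_k)]}{2\,J_k[1]} .
\end{equation}
\end{theorem}

\subsection{Theorem~\ref{th-spec} in practice}

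At $q=0$ the spectrum ignores the order of the diagonal blocks. Since $w$ is symmetric in $s_1,\dots,s_m$, this property survives feedback.

\begin{corollary}
For $0<q<1$, the Lyapunov spectrum of \eqref{model} is unchanged by any permutation of the block sizes.
\end{corollary}

Cyclic shifts and reversal of the blocks can be explained by conjugation and transposition. For $m\ge4$ they do not generate all permutations.

\begin{example}[Dimension two]
Let $\bs=(1,1)$ and $k=1$. By Theorem~\ref{th-stat}, $y=|Q_1|^2$ has density proportional to $(y(1-y))^{\tau-1}(1-(1-q)y)^{-\tau}$. The first coordinate of $AQ$ is a standard Gaussian, so stationarity and \eqref{furst} give $2\gamma_1=\psi(\tau)-\E\log y$. Hence
\begin{align*}
\gamma_1&=\frac12\psi(1)+\frac{\mathrm{Li}_2(1-q)}{2\log(1/q)}&&(\ff=\cc),\\
\gamma_1&=\frac12\psi\Big(\frac12\Big)+\frac14\log(1-q)+\frac\pi4\,\frac{K(\sqrt q)}{K(\sqrt{1-q})}&&(\ff=\rr).
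\end{align*}
Here $K(\kappa)$ is the complete elliptic integral of the first kind with modulus $\kappa$, and we used the classical evaluation
\[
\int_0^{\pi/2}\frac{\log\sin x\,dx}{\sqrt{1-\kappa^2\sin^2x}}=-\frac12K(\kappa)\log\kappa-\frac\pi4K\big(\sqrt{1-\kappa^2}\big).
\]
\end{example}

For the next application, and for Section~\ref{sec:large}, we need Laguerre polynomials with a negative integer parameter. Fix $r\in\nn$ and set
\[
\call(f):=\frac1{2\pi\ii}\int_{\calc_1}f(x)e^xx^{-r}dx,\qquad P_n(x):=x^re^{-x}\frac{d^n}{dx^n}\big(e^xx^{n-r}\big).
\]
The polynomial $P_n$ is monic of degree $n$. Integration by parts gives
\begin{equation}\label{parts}
\call(fP_n)=\frac{(-1)^n}{2\pi\ii}\int_{\calc_1}f^{(n)}(x)\,e^xx^{n-r}dx.
\end{equation}
It follows that $P_0,\dots,P_{r-1}$ are orthogonal for $\call$, and that for $0\le n<r$,
\begin{equation}\label{norms}
N_n:=\call(P_n^2)=\frac{(-1)^nn!}{(r-n-1)!}\ne0,\qquad \call(xP_n^2)=(r-1-2n)N_n.
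\end{equation}
Let $k\le r$, and consider the weight $\prod_{j<l}(x_j-x_l)^2\prod_je^{x_j}x_j^{-r}$ on $\calc_1^k$. Write the Vandermonde product as $\pm\det[P_{j-1}(x_l)]$ and expand. This shows that the total mass is $(2\pi\ii)^kk!\prod_{n<k}N_n\neq0$, and that the normalized average satisfies
\begin{equation}\label{avg}
\Big\langle\sum_{j=1}^kf(x_j)\Big\rangle=\sum_{n=0}^{k-1}\frac{\call(fP_n^2)}{N_n}.
\end{equation}

\begin{corollary}[Weak feedback]\label{cor:weak}
Suppose that exactly $r$ blocks have the maximal size $s$. For fixed $\bs$ and $k\in[r]$, as $q\to0$,
\[
\gamma_k=\frac12\psi(\tau s)+\frac{(r+1-2k)\,\psi'(\tau s)}{2L}+O(L^{-2}).
\]
\end{corollary}
\begin{proof}
Take $c=\tau s+1/L$ and $z_j=\tau s+x_j/L$, so that $x_j\in\calc_1$. The function $(z-\tau s)^rw(z)$ is holomorphic and nonzero at $\tau s$, and it grows at most polynomially on these contours, uniformly in $L\ge1$. On the double sector, $\omega(z)=\mathrm{const}\cdot z^2(1+O(|z|))$. Up to a constant factor, the weight in \eqref{Jdef} is therefore the weight in \eqref{avg} times $1+O(1/L)$, with an implied constant that grows at most polynomially in the $|x_j|$. Also,
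\[
\psi(z_j)=\psi(\tau s)+\psi'(\tau s)x_j/L+O(|x_j|^2/L^2).
\]
Insert these estimates into \eqref{main}, apply \eqref{avg} and \eqref{norms}, and subtract the formulas for $k$ and $k-1$.
\end{proof}

Thus the top exponent of the block-triangular cocycle, which has multiplicity $r$, splits to first order into an arithmetic progression. Corrections of order $1/L$ are familiar from coupling sensitivity \cite{daido} and from $2\times2$ Ising transfer matrices \cite{gg}.

\subsection{Proof of Theorem~\ref{th-spec}}

We regard the numerator and the denominator of \eqref{furst} as analytic functions of $\ba$. For large $\ba$ they can be computed by harmonic analysis on $\Omega$. We then continue the result to $\ba=\tau\bs$.

\medskip\noindent\emph{Step 1: analyticity.}
For admissible $\ba$ and $\bT\in\Sigma$, put
\[
\ell_\ba(\bT):=\int\log\det\Big(\sum_iW_i'\Big)\,p(\bT,\bW')\,R_\ba(d\bW'),
\]
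and let $\Phi(\ba):=D_\ba(h)$ and $\Psi(\ba):=D_\ba(h\,\ell_\ba)$. Theorem~\ref{th-stat} says that
\begin{equation}\label{ratio}
2\Lambda_k=\Psi(\tau\bs)/\Phi(\tau\bs),\qquad\text{where }\Phi(\tau\bs)>0.
\end{equation}
We claim that $\Phi$ and $\Psi$ extend holomorphically to $\calo$. For $\Phi$ this follows from Lemma~\ref{lem:hol}. For $\Psi$, use \eqref{polar} to write
\[
\ell_\ba(\bT)=\prod_i\det Z_{i-1}(\bT)^{-a_i}\int_\Omega\log\det W\;D_\ba\big(e^{-\Theta(W,\bT,\cdot)}\big)\,R_a(dW),
\]
where
\[
\Theta(W,\bT,\bT'):=\sum_i\tr\big(W^{1/2}T_i'W^{1/2}Z_{i-1}(\bT)^{-1}\big).
\]
For $\bT,\bT'\in\Sigma$ we have $Z_{i-1}(\bT)\le I$, and hence $\Theta\ge\tr W$. The derivatives of $\Theta$ in $(\bT,\bT')$ are $O(\tr W)$. So on a fixed neighborhood of $\Sigma^2$, every derivative of $e^{-\Theta}$ in $(\bT,\bT')$ is bounded by a polynomial in $\tr W$ times $e^{-\frac12\tr W}$.

For $\ba$ in a compact subset of $\calo$, the distributions $D_\ba$ are bounded by a single $C^N$ norm. Moreover, $|\log\det W|\det W^{\re a-\varrho}$ is locally integrable on $\overline\Omega$, because $\re a>\varrho-1$. Thus $\ell_\ba$ is smooth near $\Sigma$ and depends holomorphically on $\ba\in\calo$, which proves the claim.

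\medskip\noindent\emph{Step 2: $\Psi$ as a derivative.}
In Steps 2 and 3 we assume that all $a_i$ are real and exceed $2k+1$. Let $\bT$ and $\bW'$ be as in Proposition~\ref{prop:inv}(b), and apply that result to
\[
\phi(\bW)=\log\det\sum_iW_i-\log\det W_1\ge0.
\]
Here $\phi(\bT)=-\log\det T_1$ is integrable. Since $Z_0(\bT)=I$, the matrix $W_1'$ has law $e^{-\tr W}R_{a_1}(dW)$, so $\E\log\det W_1'=(\log\GO)'(a_1)$. Therefore
\begin{equation}\label{cob}
\Psi(\ba)=(\log\GO)'(a_1)\,\Phi(\ba)-D_\ba(h\log\det T_1).
\end{equation}
For $|t|<1$, let $\bb:=(a_1+t,a_2,\dots,a_m)$ and $b:=a+t$. Keep the exponents $a_i$ in the definition of $h$, and put
\[
M(t):=\frac{D_\bb(h)}{\GO(b)}=\frac{\GO(a_1)}{\GO(a_1+t)}\cdot\frac{D_\ba(h\det T_1^{\,t})}{\GO(a)}.
\]
By \eqref{cob},
\begin{equation}\label{Mder}
M(0)=\Phi(\ba)/\GO(a),\qquad M'(0)=-\Psi(\ba)/\GO(a).
\end{equation}

\medskip\noindent\emph{Step 3: computation of $M(t)$.}
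We use the inversion formula for the spherical transform on $\Omega$ \cite[Chapter~XIV]{fk}, in the following form. Let $f$ be continuous, $d^*X$-integrable and invariant under orthogonal (respectively unitary) conjugation. Put $\delta_j:=\tau(j-\frac{k+1}2)$ and
\[
\hat f(y):=\int_\Omega f(X)\Delta_{\delta+\ii y}(X)\,d^*X,\qquad y\in\rr^k.
\]
Suppose that $\hat f$ is integrable against the Plancherel density
\[
\prod_{j<l}\Big|\frac{\Gamma(\tau+\ii y_j-\ii y_l)}{\Gamma(\ii y_j-\ii y_l)}\Big|^2=\pm\prod_{j<l}\omega(\ii y_j-\ii y_l).
\]
Then, with a constant $C\ne0$ that depends only on $k$ and $\tau$,
\begin{equation}\label{inversion}
f(qI)=C\int_{\rr^k}\hat f(y)\,q^{-\ii(y_1+\dots+y_k)}\prod_{j<l}\omega(\ii y_j-\ii y_l)\,dy.
\end{equation}

Using bridges with parameter $\bb$, define
\[
f_t(X):=\frac{\det(I-X)^{b-\varrho}}{\GO(b)}\Big[\prod_{i=1}^m\det Z_i^{-a_i}\Big]_{I,X}\qquad\text{for }0<X<I,
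\]
and set $f_t:=0$ elsewhere on $\Omega$. The bracket is at most $\det X^{-a}$ and $b>\varrho$, so $f_t$ is continuous on $\Omega$. It is invariant under conjugation, and
\[
f_t(qI)=(1-q)^{k(b-\varrho)}M(t).
\]
By \eqref{bridge}, with $Z_0=I$,
\[
\int f_t\,\Delta_\bu\,d^*X=\int_{I>Z_1>\dots>Z_m>0}\Delta_{\bu-\varrho}(Z_m)\prod_{i=1}^m\det Z_i^{-a_i}\,\frac{\det(Z_{i-1}-Z_i)^{b_i-\varrho}}{\GO(b_i)}\,dZ_i .
\]
Integrate out $Z_m,\dots,Z_1$ in turn, using \eqref{beta}. For $i\ge2$, the integration over $Z_i$ produces the factor $\GO(\bu-a_i)/\GO(\bu)$ and leaves $\Delta_{\bu-\varrho}(Z_{i-1})$. The last integration produces $\GO(\bu-a_1)/\GO(\bu+t)$.

From now on let $w(z)=\prod_i\Gamma(z-a_i)/\Gamma(z)$, also in \eqref{Jdef}. We have shown that
\[
\int f_t\,\Delta_\bu\,d^*X=e_t(z)\prod_{j=1}^kw(z_j),\qquad z_j:=u_j-\tau(j-1),\quad e_t(z):=\prod_{j=1}^k\frac{\Gamma(z_j)}{\Gamma(z_j+t)},
\]
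with absolute convergence when all $\re z_j>\max_ia_i$.

Take $c>\max_ia_i+k$, and let $f:=f_t\cdot\det^{\,c+\tau(k-1)/2}$. This function is integrable, and $\hat f(y)$ is the expression above at $z_j=c+\ii y_j$. Consider the contours
\[
z_j=c-\eta|y_j|+\ii y_j,\qquad 0\le\eta\le1.
\]
On all of them the differences $z_j-z_l$ lie in the double sector. Hence the integrand of $J_k[e_t]$ has no singularity there. By Stirling's formula it is
\[
O\Big(\prod_j(1+|y_j|)^{2k-2-a-t}\Big)=O\Big(\prod_j(1+|y_j|)^{-2}\Big),
\]
uniformly in $\eta$. At $\eta=0$, this bound justifies \eqref{inversion}.

The same bound allows us to move all $k$ contours simultaneously from $\eta=0$ to $\eta=1$. Indeed, a holomorphic $k$-form on an open subset of $\cc^k$ is closed, and in Stokes' theorem the lateral faces $|y_j|=R$ contribute $O(1/R)$. We conclude that
\begin{equation}\label{MJ}
(1-q)^{k(a+t-\varrho)}M(t)=C'J_k[e_t],
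\end{equation}
where $C'\neq0$ depends only on $k$, $\tau$ and $q$. By translation of the wedges, \eqref{MJ} holds for every $c>\max_ia_i$.

\medskip\noindent\emph{Step 4: continuation.}
Evaluate \eqref{MJ} and its derivative at $t=0$, and use \eqref{Mder}. With $B(a):=(1-q)^{k(a-\varrho)}/\GO(a)$, we get
\begin{equation}\label{two}
C'J_k[1]=B(a)\,\Phi(\ba),\qquad
C'J_k\Big[\sum_j\psi(z_j)\Big]=B(a)\big(\Psi(\ba)-k\log(1-q)\,\Phi(\ba)\big).
\end{equation}
Fix $c>\max(2k+1,\tau d)$, and consider the convex open set
\[
\{\ba\in(0,c)^m:a>\varrho-1\}.
\]
The right sides of \eqref{two} are real analytic on this set by Step 1. So are the left sides, because the poles of $w$ stay off $\calc_c$ and the integrands decay exponentially. The identities hold on the open subset where all $a_i>2k+1$, and therefore they hold at $\ba=\tau\bs$. Together with \eqref{ratio}, they give $J_k[1]\ne0$ and \eqref{main}. \qed

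\section{Application to large triangular matrices}\label{sec:large}

In this section $\ff=\cc$ and all blocks have size one. At $q=0$ all $d$ exponents then coincide, while at $q=1$ they are spread over an interval of length about $\frac12\log d$. We describe the passage from one picture to the other.

For $\im\xi>0$, put
\[
S(\xi):=\sum_{n=1}^\infty\Big(\frac1n-\frac1{|n+\xi|}\Big).
\]
Since $|n+\xi|\,|\xi|\ge n\im\xi$, the terms satisfy
\begin{equation}\label{term}
\Big|\frac1n-\frac1{|n+\xi|}\Big|\le\frac{|\xi|^2}{n^2\im\xi}.
\end{equation}
In particular, $S$ is continuous on the upper half-plane.

\begin{theorem}\label{th-series}
Let $\ff=\cc$, $\bs=(1,\dots,1)$, $0<q<1$ and $k\in[d]$. Let $U$ and $V$ be independent gamma variables of unit scale and shapes $k$ and $d-k+1$. Put $\zeta:=(\sqrt V+\ii\sqrt U)^2$. Then
\[
2\gamma_k=\psi(1)+\log(1-q)+\E\,S(\zeta/L).
\]
\end{theorem}
\begin{proof}
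Here $w(z)=(z-1)^{-d}$. Take $c=1+1/L$ and $z_j=1+x_j/L$ in \eqref{main}, and apply \eqref{avg} with $r=d$. Subtracting the formulas for $k$ and $k-1$, and writing $P:=P_{k-1}$ and $N:=N_{k-1}$, we get
\[
2\gamma_k=\log(1-q)+\frac{\call\big(\psi(1+x/L)P^2\big)}N .
\]
Expand $\psi(1+y)=\psi(1)+\sum_{n\ge1}\big(\frac1n-\frac1{n+y}\big)$. On $\calc_1$ we have $|n+x/L|\ge n/\sqrt2$, so termwise integration is allowed. Hence
\begin{equation}\label{Hsum}
2\gamma_k=\psi(1)+\log(1-q)+\sum_{n\ge1}\Big(\frac1n-L\,H(nL)\Big),\qquad H(u):=\frac1N\,\call\Big(\frac{P^2}{x+u}\Big).
\end{equation}

We compute $H(u)$ for $u>0$. The function $(P(x)-P(-u))/(x+u)$ is a polynomial of lower degree than $P$. Orthogonality and \eqref{parts} therefore give
\[
H(u)=\frac{P(-u)}N\cdot\frac{(k-1)!}{2\pi\ii}\int_{\calc_1}\frac{e^x\,dx}{x^{d-k+1}(x+u)^k}
=\frac{P(-u)}{N\,(d-k)!}\int_0^1y^{k-1}(1-y)^{d-k}e^{-uy}dy,
\]
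where the second equality is the convolution theorem for the Laplace transform. By Leibniz's rule,
\[
P(-u)=\frac{(-1)^{k-1}}{(d-k)!}\int_0^\infty(u+t)^{k-1}t^{d-k}e^{-t}dt .
\]
Substitute $t=u(y_1-1)$ and use \eqref{norms}. This gives
\[
H(u)=\frac{u^de^u}{(k-1)!\,(d-k)!}\int_1^\infty\!\!\int_0^1(y_1y_2)^{k-1}\big((y_1-1)(1-y_2)\big)^{d-k}e^{-u(y_1+y_2)}\,dy_2\,dy_1 .
\]

Now change variables to $U=uy_1y_2$ and $V=u(y_1-1)(1-y_2)$. This is a bijection onto $(0,\infty)^2$, because $y_1$ and $y_2$ are the roots of $uy^2-(u+U+V)y+U$, which is positive at $0$ and negative at $1$. We have $U+V=u(y_1+y_2-1)$, and the Jacobian is $u^2(y_1-y_2)$. Moreover,
\[
u^2(y_1-y_2)^2=(u+U+V)^2-4uU=(u+V-U)^2+4UV=|u+\zeta|^2 .
\]
It follows that $H(u)=\E|u+\zeta|^{-1}$. Finally, $|\zeta|^2/\im\zeta=(U+V)^2/(2\sqrt{UV})$ is integrable. By \eqref{term}, we may exchange the sum and the expectation in \eqref{Hsum}.
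\end{proof}

\begin{corollary}\label{cor:large}
Let $\ff=\cc$, $\bs=(1,\dots,1)$ and $0<q<1$.
\begin{itemize}
\item[(a)] For all $d$ and all $k\in[d]$,
\[
\Big|\,2\gamma_k-\psi(d-k+1)-\log\frac{1-q}{L}\,\Big|\le\frac{\pi L}{2\sqrt{k(d-k+1)}} .
\]
\item[(b)] Let $d\to\infty$ and $k/d\to\kappa\in(0,1)$, with $q$ depending on $d$.
\begin{itemize}
\item[(i)] If $L/d\to0$, then $e^{2\gamma_k}\sim(1-\kappa)\,d\,(1-q)/L$.
\item[(ii)] If $L/d\to\lambda\in(0,\infty)$, then
\[
2\gamma_k\to\psi(1)+\sum_{n=1}^\infty\Big(\frac1n-\frac{\lambda}{\sqrt{1+2(1-2\kappa)n\lambda+n^2\lambda^2}}\Big).
\]
\item[(iii)] If $L/d\to\infty$, then $2\gamma_k\to\psi(1)$.
\end{itemize}
\end{itemize}
\end{corollary}
\begin{proof}
(a) The function $f(u)=|u+\zeta|^{-1}$ is bounded by $1/(2\sqrt{UV})$, and its superlevel sets are intervals. Counting lattice points in these intervals gives, for every $n_0\in\nn$,
\[
\Big|L\sum_{n=1}^{n_0}f(nL)-\int_0^{n_0L}f(u)\,du\Big|\le\frac L{2\sqrt{UV}} .
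\]
Since $\re\zeta+|\zeta|=2V$, the integral equals $\log(n_0L/V)+o(1)$ as $n_0\to\infty$. Also, $\psi(1)+\sum_{n\le n_0}1/n=\log n_0+o(1)$. Hence
\[
|\psi(1)+S(\zeta/L)-\log(V/L)|\le\frac L{2\sqrt{UV}} .
\]
Take expectations. We have $\E\log V=\psi(d-k+1)$ and $\E U^{-1/2}=\Gamma(k-\frac12)/\Gamma(k)\le\sqrt{\pi/k}$, with the analogous bound for $V$. The last inequality holds because $\sqrt k\,\Gamma(k-\frac12)/\Gamma(k)$ decreases in $k$.

(b) Case (i) follows from (a). In the other two cases $\log(1-q)\to0$. By the law of large numbers, $\zeta/d$ converges in probability to $(\sqrt{1-\kappa}+\ii\sqrt\kappa)^2$, a point of the unit circle with real part $1-2\kappa$. By \eqref{term}, the root mean square of $S(\zeta/L)$ is $O(d/L)$. This proves (iii). It also gives the uniform integrability that, with the continuity of $S$, proves (ii).
\end{proof}

Case (i) is Newman's triangle law \cite{newman}, for an effective variance $(1-q)/L$. This is the logarithmic mean of the two variances in \eqref{model}. For fixed $q$, the same quantity is the squared radius of the disc that carries the Brown measure of the corresponding large-$d$ limit operator, as computed by Aagaard and Haagerup \cite{ah}.

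\section{Discussion and outlook}

\paragraph{Stability of the triangular formula.}
For a sparsity pattern without feedback, the diagonal determines the spectrum. Corollaries~\ref{cor:weak} and~\ref{cor:large} measure how fragile this is for the ensemble \eqref{model}. When several largest blocks tie, the top exponent moves by an amount of order $1/L$. For large complex triangular matrices, the bulk of the spectrum moves by order one even when the feedback is exponentially small in the dimension.

\paragraph{Real entries in high dimension.}
Theorems~\ref{th-stat} and~\ref{th-spec} cover both fields, but Section~\ref{sec:large} uses the squared Vandermonde determinant that appears when $\ff=\cc$. We have not obtained a real analogue of Theorem~\ref{th-series} or of the crossover profile.

\paragraph{Other patterns and distributions.}
The argument uses Gaussian entries, and it uses the fact that all feedback blocks have the same variance. It gives no formula for a general pattern with directed cycles. It would be interesting to classify the variance profiles whose stationary measures are products of powers of determinants, and to find the stationary measure of \eqref{model} on the full flag manifold.

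\end{document}
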